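\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bb}[1]{\mathbf{#1}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\bde}{\boldsymbol{\delta}}
\newcommand{\bGa}{\boldsymbol{\Gamma}}
\newcommand{\bSi}{\boldsymbol{\Sigma}}
\newcommand{\hC}{\hat{\mathbf{C}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{Gaussian equivalence along a single trajectory\\ of a noiseless chaotic neural network}
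\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a recurrent network of $N$ neurons with Gaussian random weights, no noise and no input, whose activation takes finitely many values. This includes the sign network and the chaotic $\tanh$ network with activities stored in finite precision. We prove that the covariance matrix measured along one deterministic trajectory is, at every time lag and up to a sampling error, that of a stable linear network with the same weights driven by white noise. This establishes the linear equivalence conjectured by Shen and Hu for these networks. It yields the spectrum and the dimension of the activity, and shows that linear regression learns the weights from a single trajectory. The difficulty is that a covariance matrix emerges only after many more than $N$ steps, whereas Gaussian conditioning uses up all the randomness of the weights in $N$ steps. We pass this barrier by proving a Gaussian equivalence for all short pieces of trajectory at once, and by resampling a few weights from their posterior law.
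\end{abstract}

\section{Introduction}
Recurrent neural networks with random weights are the starting point of training, the fixed substrate of reservoir computing \cite{JH}, and a standard model of cortical activity. At large gain they are chaotic \cite{SCS,MSS}, and mean-field theory describes a typical neuron. What a linear readout or a principal component analysis can extract from the network depends on a finer object, the $N\times N$ covariance matrix of the activity. Its off-diagonal entries are of order $N^{-1/2}$, yet together they shape its spectrum.

Shen and Hu \cite{SH} conjectured that this matrix is the covariance of a \emph{linear} network with the same weights, driven by independent noise. The conjecture has since been derived by non-rigorous methods \cite{Clark,Wakhloo}. Its central case is the autonomous one, where the network receives no noise and the effective noise must be produced by deterministic chaos. We know of no proof in this case, and there is a basic obstacle. A time-averaged covariance can converge only if the number $T$ of steps is much larger than $N$. Rigorous analyses of noiseless dynamics reveal the weight matrix one direction per step and treat the rest as fresh randomness \cite{Bolthausen,BM,LW}. After $N$ steps nothing is left to reveal.

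A related equivalence appears in the work of Camilli, Tieplova and Barbier \cite{CTB} on supervised learning with two-layer networks. They show that, when there are far fewer samples than neurons, the activation can be traded for its linear part plus independent noise. Two of their ingredients have counterparts here. First, subtracting the linear part cancels the leading correlation between two samples, so that a second moment over \emph{pairs} of samples is enough. Second, in a teacher-student problem the teacher can be exchanged with a sample from the posterior, an idea that we adapt.

We view a trajectory as a data set generated by its own weights. The squared Frobenius norm of a covariance is a sum over pairs of times, so it can be computed from pairs of short pieces of the trajectory. Each pair is a data set with few samples. We prove the equivalence for such pairs uniformly in their starting states, provided that the trajectory does not come back near its own past. To exclude such returns we exchange the weights with other posterior samples, which produce the same past but flip a few neurons at one instant. Chaos separates the resulting futures, and we show that only a bounded number of them can return.

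\paragraph{Notations} Vectors and matrices are bold. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\bb P_V$ for the projector on a subspace $V$. For a set $S$ of indices, $\bb M_S$ keeps the rows in $S$, and $\bb M_{SS}$ keeps the rows and columns in $S$. Real functions act on vectors entry by entry, and $Z\sim\mathcal N(0,1)$. Positive constants $c,C$ may change from line to line and never depend on $N$. The abbreviation w.h.p.\ means with probability tending to one as $N\to\infty$.

\section{Setting and main results}
\subsection{A noiseless recurrent network}
Let $\bW\in\R^{N\times N}$ have i.i.d.\ $\mathcal N(0,1/N)$ entries. The network evolves by
\begin{align}\label{eq:net}
\bx_{t+1}=\varphi(\bW\bx_t)\,,\qquad t\ge0\,.
\end{align}
We assume the following.
\begin{description}
\item[A1)] $\varphi$ is an odd step function with finitely many jumps, and $\varphi(y)>0$ for $y>0$. Its finite set of non-zero values is $\cA$.
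\item[A2)] The map $F(v):=\E\varphi(\sqrt vZ)^2$ satisfies $F(1)=1$ and $|F'(1)|<1$.
\end{description}
The initial state $\bx_0\in\cA^N$ is deterministic, with $\|\bx_0\|^2/N\to1$. Almost surely no field falls on a jump, and we ignore this event.

Hypothesis A2 says that activities are normalized by a stable fixed point of the variance map. It holds for $\varphi=\mathrm{sign}$. It also holds for the $\tanh$ network of any gain $g>1$ whose activities are rounded, by a map $Q$, to the nearest odd multiple of a small enough unit. Indeed, $v\mapsto\E\tanh(g\sqrt vZ)^2$ has a positive fixed point with slope in $(0,1)$. Rounding is a small $C^1$ perturbation of this map near that point, so a stable fixed point $v_*$ persists. We then take $\varphi(y)=Q(\tanh(g\sqrt{v_*}\,y))/\sqrt{v_*}$.

We record $T=\lfloor\alpha N\rfloor$ steps, where $\alpha>0$ is fixed but arbitrarily large. The measured covariance at lag $\tau\ge0$ is
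\begin{align}
\hC_\tau:=\frac1T\sum_{t=0}^{T-1-\tau}\bx_{t+\tau}\bx_t^\intercal\,.
\end{align}
There is no average over initial states or over weights.

\subsection{An equivalent noisy linear network}
Let $\rho:=\E Z\varphi(Z)\in(0,1)$ and $\epsilon:=1-\rho^2$. The dynamics \eqref{eq:net} can be written exactly as
\begin{align}\label{eq:res}
\bx_{t+1}=\rho\bW\bx_t+\bz_t\,,\qquad \bz_t:=\varphi(\bW\bx_t)-\rho\bW\bx_t\,.
\end{align}
The equivalent model replaces the residuals $\bz_t$ by i.i.d.\ $\mathcal N(0,\epsilon\bb I)$ vectors. It is stable w.h.p., and its stationary covariance at lag $\tau$ is
\begin{align}
\bb C^\circ_\tau:=(\rho\bW)^\tau\bb C_0^\circ\,,\qquad \bb C_0^\circ:=\epsilon\sum_{j\ge0}\rho^{2j}\,\bW^j(\bW^\intercal)^j\,.
\end{align}
We define $\hC^z_\tau$ as $\hC_\tau$, with $\bz_t$ in place of $\bx_t$.

\subsection{Results}
The first result says that the trajectory does not return near its past. The \emph{defect} of a state with respect to a subspace is
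\begin{align}
p(\bx,V):=\frac{\|\bb P_V\bx\|}{\sqrt N}+\Big|\frac{\|\bx\|^2}{N}-1\Big|\,.
\end{align}
It increases with $V$. Given $r,\beta>0$, put $m:=\lceil N^{2/3}\rceil$ and $L:=m\lceil\beta N/m\rceil$, and cut time into blocks $B_b:=\{bL,\dots,(b+1)L-1\}$. For $b'\le b$, a time $t\in B_b$ is \emph{bad for $b'$} if
\begin{align}
p\big(\bx_t,\spn\{\bx_u:u\in B_{b'}\cup B_b,\ u<t\}\big)>r\,.
\end{align}
It is \emph{bad} if it is bad for some $b'\le b$.

\begin{theorem}[Absence of recurrences]\label{thm:rec}
Assume A1 and A2. For every $r>0$ there is $\beta>0$ such that, for every $\alpha>0$, w.h.p.\ no time $t<T$ is bad. In particular $\max_{s<t<T}|\bx_s^\intercal\bx_t|/N\to0$ in probability, and the number of distinct states that the network ever visits, divided by $N$, tends to infinity in probability.
\end{theorem}

Our main result follows.

\begin{theorem}[Covariance equivalence]\label{thm:cov}
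Assume A1 and A2. For every $\alpha>0$ and $\tau\ge0$,
\begin{align}\label{eq:white}
\frac1N\big\|\hC^z_\tau-\delta_{\tau0}\,\epsilon\bb I\big\|_F^2\longrightarrow\frac{\epsilon^2}{\alpha}\qquad\text{in probability.}
\end{align}
Moreover there is a constant $C$, depending only on $\varphi$, such that w.h.p.
\begin{align}\label{eq:main}
\frac1N\big\|\hC_\tau-\bb C^\circ_\tau\big\|_F^2\le\frac C\alpha\,.
\end{align}
\end{theorem}

The limit in \eqref{eq:white} is exactly the sampling error of $T$ independent $\mathcal N(0,\epsilon\bb I)$ vectors. By \eqref{eq:main} the root-mean-square error on an entry is $O(T^{-1/2})$. For large $\alpha$ this is far below the size $N^{-1/2}$ of the off-diagonal entries.

\begin{corollary}[Spectrum, dimension and learning]\label{cor}
Under the same hypotheses the following hold w.h.p., with $C$ depending only on $\varphi$.
\begin{enumerate}
\item[(a)] The empirical spectral law of $\hC_0$ is within $2$-Wasserstein distance $C/\sqrt\alpha$ of the law of $\epsilon\sum_j\rho^{2j}\mathsf c^j\mathsf c^{*j}$, where $\mathsf c$ is a standard circular element.
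\item[(b)] The participation ratio satisfies
\begin{align}
\Big|\frac{(\Tr\hC_0)^2}{N\Tr\hC_0^2}-(1-\rho^4)\Big|\le\frac C{\sqrt\alpha}\,.
\end{align}
For the sign network $1-\rho^4=1-4/\pi^2$.
\item[(c)] Let $\tilde{\bb C}$ be $\hC_0$ with its eigenvalues below $\epsilon$ raised to $\epsilon$. The regression estimator $\hat\bW:=\rho^{-1}\hC_1\tilde{\bb C}^{-1}$ satisfies $\|\hat\bW-\bW\|_F^2/N\le C/\alpha$.
\end{enumerate}
\end{corollary}

We stress what is not proved. The conjecture of \cite{SH} is formulated for smooth units in continuous time, while we treat discrete time and a precision that is fixed as $N\to\infty$. We take $N\to\infty$ before $\alpha\to\infty$, so we do not describe the limit cycle that a finite network eventually reaches. Nor do we obtain the $O(1)$ Frobenius error predicted in \cite{Clark} for infinite time averages.

\subsection{Related works}

\paragraph{Covariances of recurrent networks} The spectrum of noisy linear networks was computed in \cite{HS}, and in discrete time in \cite{ZV}. The dimension of chaotic activity was obtained by a cavity method in \cite{CAL}. The residual decomposition \eqref{eq:res}, and the prediction that residuals at different neurons are uncorrelated, are due to \cite{SH}. The derivations of \cite{Clark,Wakhloo} use cavity and diagrammatic methods, and the former assumes an ergodic stationary state and an exchange of limits. The estimator in Corollary \ref{cor}(c) is a noiseless version of the inversion formula of \cite{MS}.

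\paragraph{Rigorous mean-field theory} The large deviation approach of \cite{BAG,MoSa} concerns noisy dynamics over a fixed horizon. Gaussian conditioning \cite{Bolthausen,BM,Yang} needs no noise, and for message passing it has been extended to $N/\mathrm{polylog}\,N$ steps \cite{LW}. We use it only on short pieces of the trajectory. To our knowledge, Theorems \ref{thm:rec} and \ref{thm:cov} are the first to describe a noiseless chaotic network of this kind for more than $N$ steps.

\paragraph{Threshold networks} The square-root growth of small distances in the sign network goes back to Amari \cite{Amari}. Transients and cycles are predicted to be exponentially long \cite{GRY,BP}. Theorem \ref{thm:rec} gives only a superlinear lower bound on their sum. Its proof is a switching argument, in the sense used for random graphs \cite{McKay}.

\paragraph{Feed-forward networks} Gaussian equivalence is known for random features \cite{PW,HL}, and for Bayes-optimal learning of shallow \cite{CTB} and deep \cite{CTBB} networks. There the inputs are independent of the weights. Here every input after the first is a function of the weights.

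\section{Proof of Theorem \ref{thm:rec}}

\subsection{Explorations}
An \emph{exploration of size $n$} is a sequence of queries $\bu_1,\dots,\bu_n\in\cA^N$ in which $\bu_q$ is a fixed function of the earlier answers $\bW\bu_1,\dots,\bW\bu_{q-1}$. Quantities determined by these answers are \emph{known before $q$}. Shorter sequences are padded by repeating a query. Put
\begin{align*}
V_q:=\spn(\bu_1,\dots,\bu_{q-1})\,,\quad p_q:=p(\bu_q,V_q)\,,\quad \pi_q:=\frac{\|\bb P_{V_q}\bu_q\|}{\sqrt N}\,,\quad \sigma_q^2:=\frac{\|\bu_q\|^2}N-\pi_q^2\,.
\end{align*}
Let $\bb e_q$ be the Gram--Schmidt vectors of the queries and $\bb g_q:=\sqrt N\bW\bb e_q$. If $\bu_q\in V_q$, we set $\bb e_q=0$ and let $\bb g_q$ be an auxiliary standard Gaussian vector. By Gaussian conditioning \cite{Bolthausen,BM}, $\bb g_q$ is standard Gaussian and independent of the past. Hence $\bb G:=(\bb g_1,\dots,\bb g_n)$ has i.i.d.\ entries, and
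\begin{align}\label{eq:cond}
\bW\bu_q=\bmu_q+\sigma_q\bb g_q\,,\qquad \bmu_q:=\bW\bb P_{V_q}\bu_q=\bb G\bb c_q\,,\qquad \bb c_q:=\Big(\mathbf 1_{j<q}\frac{\bb e_j^\intercal\bu_q}{\sqrt N}\Big)_{j\le n}\,,
\end{align}
with $\|\bb c_q\|=\pi_q$. The Bayes-optimal prediction of the next state is $\bb a_q:=\E[\varphi(\bW\bu_q)\mid\text{past}]$. We split the residual into a drift and a centred part:
\begin{align}\label{eq:split}
\varphi(\bW\bu_q)-\rho\bW\bu_q=\bb d_q+\bze_q\,,\qquad \bb d_q:=\bb a_q-\rho\bmu_q\,.
\end{align}
Given the past, the entries of $\bze_q$ are independent, centred and uniformly sub-Gaussian.

Each exploration comes with subspaces $U_q$ of dimension at most $n$, with $U_q$ known before $q$. A pair $q<q'$ is a \emph{link} if $V_{q'}\subset U_q$ and $\bu_{q'}$ differs from $\varphi(\bW\bu_q)$ in at most $\log N$ entries. A \emph{path} is a sequence of queries joined by links. The basic example is the exploration of one or two time intervals. It starts each interval from a prescribed vector, iterates \eqref{eq:net}, and has $U_q=V_{q+1}$.

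Let $\cW$ be the event of Lemma \ref{lem:W} below. A statement holds with \emph{overwhelming probability} if it fails on $\cW$ with probability $O(e^{-\gamma N})$, where $\gamma:=2\log|\cA|+1$. Our explorations are specified by two vectors of $\cA^N$ and by other data with $e^{o(N)}$ possible values. By a union bound, such a statement holds w.h.p.\ for all of them at once. We may therefore apply it to pieces of the true trajectory, although their starting states depend on $\bW$.

\subsection{Lemmata}
Fix $\theta<1$ with $\theta^2>\max(\rho,|F'(1)|)$. The next four Lemmas are proved in the Appendix.

\begin{lemma}[Properties of the weights]\label{lem:W}
There are $C,s_0>0$, and for each $\eta>0$ there is $s_\eta>0$, such that w.h.p.:
\begin{description}
\item[W1)] $\|\bW\|\le3$, and $\|\bW^j\|\le C\theta^{-j}$ for all $j\ge0$;
\item[W2)] $\sum_{j\ge0}(\rho/\theta)^j\|(\bW^{j+1})_{SS}\|\le\eta$ whenever $|S|\le s_\eta N$;
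\item[W3)] if $\bde$ is a difference of two vectors of $\cA^N$ with at most $s_0N$ non-zero entries, then at least $N/2$ entries of $\bW\bde$ have modulus at least $\|\bde\|/(2\sqrt N)$.
\end{description}
\end{lemma}
We call this event $\cW$. The value of $\eta$ is fixed in Section \ref{sec:stab} and depends only on $\varphi$. On $\cW$ we have $\|\bmu_q\|\le3\sqrt N\pi_q$.

\begin{lemma}[One query]\label{lem:one}
There are variables $\omega_q\ge0$, known after answer $q$, with
\[
\PP\big(\omega_q>C\sqrt{n/N}+y\mid\text{past}\big)\le Ce^{-cNy^2}\qquad(y\ge0)\,,
\]
such that the following hold whenever $p_q\le1/4$. The drift is $\bb d_q=f_q(\bmu_q)$, where $f_q(0)=0$ and $|f_q'(y)|\le C\min(1,p_q+y^2)$. Furthermore
\begin{align}
p\big(\varphi(\bW\bu_q),U_q\big)&\le\frac{\|\bb a_q\|}{\sqrt N}+|F'(1)|\,(p_q-\pi_q)+C\Big(p_q^2+\frac{\|\bmu_q\|^2}N\Big)+\omega_q\,,\label{eq:one}\\
\E[\zeta_{qi}^2\mid\text{past}]&=\epsilon+O\big(p_q+\min(1,|\mu_{qi}|)\big)\,.\label{eq:var}
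\end{align}
\end{lemma}

\begin{lemma}[Counting]\label{lem:count}
Consider a finite adapted sequence of events, and let $j\ge a>0$. The probability that at least $j$ of them occur, while their conditional probabilities sum to at most $a$, is at most $(ea/j)^j$. In particular, if the sum is $o(N)$, then with overwhelming probability only $o(N)$ of them occur.
\end{lemma}

Write $H(\bu,\bu')$ for the Hamming distance and $R(\bu,\bu'):=\bu^\intercal\bu'/(\|\bu\|\|\bu'\|)$. Let $\Phi(R):=\E\varphi(Z)\varphi(Z')$ for standard Gaussians of correlation $R$. By the Hermite expansion, $\Phi$ is odd and increasing, and $|\Phi(R)|<|R|$ for $0<|R|<1$.

\begin{lemma}[Two queries]\label{lem:two}
For every small enough $s_1>0$ and every $\chi>0$, the following holds if $r_2$ is small enough. Let $\bu,\bu'\in\cA^N$ be known before $q$, with defects at most $r_2$ with respect to $V_q$. There is an event of conditional probability at most $e^{-c\sqrt N}$, determined by the past and by $\bW\bu,\bW\bu'$, outside which we have on $\cW$
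\begin{align}
&\big|R\big(\varphi(\bW\bu),\varphi(\bW\bu')\big)-\Phi(R(\bu,\bu'))\big|\le\chi\,,\label{eq:macro}\\
&H\big(\varphi(\bW\bu),\varphi(\bW\bu')\big)\ge2H(\bu,\bu')+N^{1/4}\qquad\text{if }0<H(\bu,\bu')\le s_1N\,.\label{eq:micro}
\end{align}
\end{lemma}

The main estimate on explorations is proved in Section \ref{sec:stab}.

\begin{theorem}[Stability]\label{thm:stab}
There are $r_0\le1/4$, $\beta_0$ and $C_1$, depending only on $\varphi$, such that every exploration of size $\sqrt N\le n\le\beta_0N$ satisfies (i) and (ii) with overwhelming probability.
\begin{enumerate}
\item[(i)] Consider any family of disjoint paths, on each of which all queries except possibly the last have $p_q\le r_0$. Then
\begin{align}\label{eq:stab}
\sum_{q\text{ on the paths}}p_q^2\,\mathbf 1\{p_q^2>C_1n/N\}\le C_1\Big(1+\sum_{q\text{ first on a path}}p_q^2\Big)\,.
\end{align}
\item[(ii)] Let $n=2m$, and consider one or two disjoint paths on which $p_q\le r_0$. The matrices with columns indexed by these paths satisfy
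\[
\|(\bb d_q)_q\|_F+\|(\bze_q)_q\|+\|(\bu_q)_q\|\le C_1\sqrt N\,.
\]
\end{enumerate}
In addition:
\begin{enumerate}
\item[(iii)] If the queries form a single path and $p_1\le\sqrt{n/N}$, then w.h.p.\ $\max_qp_q\le C_1\sqrt{n/N}$.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem \ref{thm:rec}}
We may assume $r\le r_0$. Set $K:=\lceil2C_1/r^2\rceil$. Choose $r_1,r_2,r_3,\beta$ in this order, each small enough in terms of $\varphi$, $r$ and the preceding ones. Then fix $\alpha$ and an integer $k$; the previous choices do not depend on them. Put $\ell:=\lceil2\log_2N\rceil$. Unless otherwise stated, explorations have size $n:=(2K+3)L$.

We consider only the boundedly many blocks with $b\le\alpha/\beta$. Call $b$ \emph{regular} if $B_0\cup\dots\cup B_b$ contains no bad time. By Theorem \ref{thm:stab}(iii), $0$ is regular w.h.p.

For a time $s$, let $I$ be the set of the $k$ indices with smallest $|(\bW\bx_s)_i|$. For $J\subset I$, let $\bW^J$ be obtained by reflecting the rows in $J$ across the hyperplane $\bx_s^\perp$:
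\begin{align}\label{eq:reflect}
(\bW^J\bu)_i=(\bW\bu)_i-2\,\mathbf 1_{i\in J}\,(\bW\bx_s)_i\,\frac{\bx_s^\intercal\bu}{\|\bx_s\|^2}\,.
\end{align}
The \emph{branches} at $s$ are defined by $\bx_s^J:=\bx_s$ and $\bx^J_{t+1}:=\varphi(\bW^J\bx_t^J)$. They can be computed from queries to $\bW$, and each step differs from \eqref{eq:net} in at most $k$ entries. The $2^k$ states $\bx^J_{s+1}$ are distinct, since $\bx^J_{s+1}$ is $\bx_{s+1}$ with its signs flipped on $J$.

The time $s$ is \emph{free} if every $\bW^J$ produces the same states $\bx_0,\dots,\bx_s$ as $\bW$. For $b'\le b$, a time $s$ with $s,s+\ell\in B_b$ is \emph{splitting for $b'$} if, for all $J\ne J'$,
\begin{align}\label{eq:splitting}
p(\bx^J_{s+\ell},V^s)\le r_2\,,\qquad |R(\bx^J_{s+\ell},\bx^{J'}_{s+\ell})|\le r_1\,.
\end{align}
Here $V^s$ is spanned by the $\bx_u$ with $u\le s$ in $B_{b'}\cup B_b$, and by the states of all branches before time $s+\ell$.

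\begin{lemma}[Free times]\label{lem:free}
W.h.p., for every regular $b$, all but $o(N)$ times of $B_b$ are free.
\end{lemma}
\begin{proof}
Fix $b'\le b$ and cut $B_{b'}$ into intervals of length $m$. By Theorem \ref{thm:stab}(ii), the states of each interval form a matrix of norm at most $C\sqrt N$. Hence, for every $\bb y\in\cA^N$,
\begin{align}\label{eq:l1}
\sum_{u\in B_{b'}}\frac{|\bb y^\intercal\bx_u|}N\le C\frac Lm\sqrt m\le CN^{2/3}\,.
\end{align}
Let $\Lambda:=\log\log N$. Say that $(u,i)$ \emph{obstructs} $\bb y$ if $(\bW\bx_u)_i$ is within $4\Lambda|\bb y^\intercal\bx_u|/N^2$ of a jump of $\varphi$. Explore $B_{b'}$, revealing the entries of each answer one at a time. By regularity $\sigma_q^2\ge1/2$, so these entries have bounded conditional densities. By \eqref{eq:l1}, the conditional probabilities of obstruction sum to at most $C\Lambda N^{2/3}$. Lemma \ref{lem:count} shows that, with overwhelming probability, at most $N/\sqrt{\log N}$ pairs obstruct $\bb y$. A union bound over $\bb y$ and the starting state makes this true for every $\bb y$.

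Now explore $B_{b'}\cup B_b$, and consider two events at a time $s\in B_b$:
\begin{itemize}
\item fewer than $k$ indices have $|(\bW\bx_s)_i|\le\Lambda/N$;
\item some $i$ with $|(\bW\bx_s)_i|\le\Lambda/N$ belongs to a pair $(u,i)$ that obstructs $\bx_s$, where $u\in B_{b'}$ and $u<s$.
\end{itemize}
At least half of the conditional means of $\bW\bx_s$ are bounded by a constant. Each of these entries falls in $[-\Lambda/N,\Lambda/N]$ independently, with probability at least $c\Lambda/N$. So the first event has conditional probability $o(1)$. The obstructing pairs are known before $\bx_s$ is queried, so the second has conditional probability at most $C\Lambda/\sqrt{\log N}=o(1)$.

By Lemma \ref{lem:count} these events occur at only $o(N)$ times. If neither occurs for any $b'\le b$, then by \eqref{eq:reflect} no reflection moves an earlier field across a jump. Thus $s$ is free.
\end{proof}

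\begin{lemma}[Splitting times]\label{lem:splitting}
W.h.p., for every regular $b$ and every $b'\le b$, all but $o(N)$ times of $B_b$ are splitting for $b'$.
\end{lemma}
\begin{proof}
We discard the last $\ell$ times of $B_b$.

\emph{Step 1: extra queries do not spoil the trajectory.} Explore $B_{b'}\cup B_b$, indexing queries by their times. By Theorem \ref{thm:stab}(i), all but $O(1)$ times have $p_s^2\le C_1n/N$. For a set $Y\subset\cA^N$ with $|Y|\le N^{3/4}$, call $s$ \emph{clean for $Y$} if
\[
p(\bx_{s+1},V_{s+1}+\spn Y)\le r_3\,.
\]
Fix $Y$. If $p_s^2\le C_1n/N$ and $\|\bmu_s\|\le3\sqrt N\pi_s$, then by Lemma \ref{lem:one} the time $s$ fails to be clean with conditional probability at most $e^{-cN}$, because $\beta$ is small compared with $r_3^2$. By Lemma \ref{lem:count}, there are $N^{4/5}$ such failures with probability at most $e^{-cN^{9/5}}$. There are only $e^{O(N^{7/4})}$ choices of $Y$ and of the starting states. So w.h.p., for every $Y$, all but $2N^{4/5}$ times are clean for $Y$.

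\emph{Step 2: selection.} Let $M:=m$, and scan $B_b$ in increasing order, starting with $Y=\emptyset$. Select $s$ if it is not splitting, is clean for the current $Y$, and comes more than $\ell$ steps after the last selected time. Then add to $Y$ all the states $\bx_t^J$ with $s<t\le s+\ell$. Stop after $M$ selections, so that $|Y|\le2^k\ell M\le N^{3/4}$.

A time that is clean for the final $Y$ is clean for all earlier ones. Thus, if fewer than $M$ times are selected, at most $M(\ell+1)+2N^{4/5}=o(N)$ times are not splitting. It remains to show that $M$ times cannot be selected.

\emph{Step 3: the branches keep small defects.} Explore $B_{b'}\cup B_b$ again. After each selected $s$, insert $\ell$ rounds $t=s+1,\dots,s+\ell$, in which all the states $\bx_t^J$ are queried. The selected times have $N^M=e^{o(N)}$ possible values, so we may treat them as fixed.

Fix a branch $J$, labelling the elements of $I$ by their ranks, and put it first in each round. Its queries form $M$ paths, because all the states of a round are known before that round begins. By cleanness, each path starts with defect at most $2r_3$. Suppose that $j$ of them reach a defect above $r_2$, and stop them there. Then \eqref{eq:stab} gives $jr_2^2\le C_1(1+4jr_3^2)$, so $j\le2C_1/r_2^2$.

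We apply this to each of the $2^k$ branches. For all but $O(1)$ selected times, every branch then has defect at most $r_2$ in every round, with respect to the span of all queries before that round. In particular the first condition in \eqref{eq:splitting} holds.

\emph{Step 4: the branches separate.} Take such a selected time, and suppose that the exceptional event of Lemma \ref{lem:two} occurs for no pair of branches in any of its rounds. By \eqref{eq:micro}, the Hamming distance of each pair doubles until it exceeds $s_1N$. This takes at most $\log_2N$ rounds. At that point $R\le1-cs_1$. Also $R\ge-1/2$, by \eqref{eq:macro} and because $R$ was positive one round earlier.

If $\chi$ is small in terms of $s_1$ and $r_1$, then \eqref{eq:macro} brings $|R|$ below $r_1$ in a bounded number of further rounds and keeps it there. So $s$ is splitting, contrary to its selection.

Therefore $M$ selections force exceptional events in at least $M/2$ different rounds. By Lemma \ref{lem:count} this has probability at most $(4^kNe^{-c\sqrt N})^{M/2}\le e^{-c'N^{7/6}}$, which survives the union bound.
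\end{proof}

\begin{lemma}[Few branches are bad]\label{lem:few}
W.h.p.\ the following holds for all $b'\le b$ and all $s\in B_b$ that are free and splitting for $b'$. Fewer than $K$ of the matrices $\bW^J$ have a trajectory in which some time of $B_{b+1}$ is bad for $b'$.
\end{lemma}
\begin{proof}
Suppose that $J_1,\dots,J_K$ all do. Since $s$ is free, the trajectory of $\bW^{J_a}$ is $\bx_0,\dots,\bx_s$ followed by the branch $J_a$. Explore the times up to $s$ in $B_{b'}\cup B_b$. Then query $\bx_t^{J_1},\dots,\bx_t^{J_K}$ in this order, for $t=s+1,\dots,(b+2)L-1$. This takes at most $n$ queries. Successive states of a branch are linked, because all the queries between them are known before the first of the two is answered.

Consider the $K$ states at time $s+\ell$, and their components orthogonal to all earlier rounds. By \eqref{eq:splitting}, the normalized Gram matrix of these components is entrywise within $C(r_1+r_2)$ of the identity. So each of the $K$ queries has defect at most $C\sqrt K(r_1+r_2)\le r/\sqrt{2C_1}$.

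Start a path at each of them, and stop it when its defect first exceeds $r$. This happens no later than its bad time, since the defect increases with the subspace. As $r^2>C_1n/N$, \eqref{eq:stab} gives $Kr^2<C_1+Kr^2/2$. This contradicts the choice of $K$.
\end{proof}

We can now exchange the weights with their reflections. Let $\Omega$ be the event on which the last three Lemmas hold. Let $\mathcal B$ be the event that some time of $B_{b+1}$ is bad for $b'$. For $s\in B_b$ put
\[
\mathcal E_s:=\Omega\cap\mathcal B\cap\{s\text{ is free and splitting for }b'\}\,.
\]
Fix the values of $\bx_s$ and $I$. The maps $\bW\mapsto\bW^J$ then form a group of $2^k$ fixed orthogonal transformations. They preserve the Gaussian measure. They also preserve the set of matrices for which $s$ is free with these values of $\bx_s$ and $I$. In Bayesian terms, the $\bW^J$ are equally likely teachers given the trajectory up to time $s$.

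By Lemma \ref{lem:few}, each orbit of this group contains fewer than $K$ elements of $\mathcal E_s$. Averaging over the group and summing over $\bx_s$ and $I$ gives $\PP(\mathcal E_s)\le K2^{-k}$. On the other hand, if $b$ is regular and $\Omega\cap\mathcal B$ holds, then $\mathcal E_s$ occurs for at least $L/2$ times $s\in B_b$, by Lemmas \ref{lem:free} and \ref{lem:splitting}. Hence
\begin{align}
\PP\big(\Omega\cap\mathcal B\cap\{b\text{ regular}\}\big)\le\frac2L\sum_{s\in B_b}\PP(\mathcal E_s)\le2K2^{-k}\,.
\end{align}
A bad time of $B_{b+1}$ is always bad for some $b'\le b$. Summing over $b'\le b\le\alpha/\beta$, the probability that some $t<T$ is bad is at most
\[
2K(1+\alpha/\beta)^22^{-k}+o(1)\,.
\]
We let $N\to\infty$ and then $k\to\infty$. The remaining claims of Theorem \ref{thm:rec} follow because $r$ and $\alpha$ are arbitrary. \qed

\section{Stability of the posterior mean}\label{sec:stab}
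Here we prove Theorem \ref{thm:stab}. For a typical $\bb G$, defects contract along a link. The union bound over starting states forces us to allow matrices $\bb G$ that are atypical in a few directions. We control these directions through the linear part of the dynamics.

\paragraph{Step 1: the Gaussian matrix} Consider the norm
\[
\|\bb y\|_*:=\inf\big\{\|\bb y'\|+\sqrt n\,N^{-1/6}\|\bb y''\|_6:\ \bb y=\bb y'+\bb y''\big\}\le\|\bb y\|\,.
\]
Chevet's inequality \cite[Section 8.7]{Vershynin} gives $\E\sup_{\|\bb c\|=1}\|\bb G\bb c\|_*\le C(\E\|\bb g_1\|_*+\sqrt n)\le C\sqrt n$. Let $\mathcal T$ be the set of matrices $\bb G'$ with $\|\bb G'\|\le\sqrt N+2\sqrt n$ and such that, for every $\bb c$,
\begin{align}\label{eq:typ}
\bb G'\bb c=\bb y'+\bb y''\quad\text{with}\quad\|\bb y'\|\le C\sqrt n\|\bb c\|\,,\quad\|\bb y''\|_6\le CN^{1/6}\|\bb c\|\,.
\end{align}
By Gaussian concentration, $\bb G\in\mathcal T$ w.h.p. By Gaussian isoperimetry, with overwhelming probability
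\begin{align}\label{eq:GE}
\bb G=\bb G'+\bb E\,,\qquad\bb G'\in\mathcal T\,,\qquad\|\bb E\|_F\le C\sqrt N\,.
\end{align}
With overwhelming probability we also have
\begin{align}\label{eq:mart}
\|(\bze_q)_{q\le n}\|\le C\sqrt N\,,\qquad\sum_{q\le n}\big(\omega_q-C\sqrt{n/N}\big)_+^2\le C\,.
\end{align}
For the first bound, each bilinear form in unit vectors is a sub-Gaussian martingale, and we use a net. For the second, each term times $cN$ has a bounded conditional exponential moment. The proof of (i) and (ii) is deterministic from now on.

\paragraph{Step 2: the drift} Let $S$ be the set of rows of $\bb E$ with norm larger than a constant $\lambda\ge1$, so that $|S|\le CN/\lambda^2$. By \eqref{eq:typ} and H\"older's inequality, $\|\bb G'_S\|\le C(\sqrt n+|S|^{1/3}N^{1/6})$. Given $\eta$, we take $\lambda$ large and $\beta_0$ small, so that W2 applies to $S$ and
\begin{align}\label{eq:GS}
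\|\bb G'_S\|\le\eta\sqrt N\,.
\end{align}
Let $p_q\le r_0$. The vector $\bmu_q-(\bb E\bb c_q)_S$ is the sum of a vector of norm at most $C\sqrt n\,p_q$ and a vector of $\ell^6$ norm at most $C\lambda N^{1/6}p_q$. The function $f_q$ is Lipschitz and satisfies $|f_q(y)|\le C(p_q|y|+|y|^3)$. Put $\bb d_q':=f_q(\bmu_q-(\bb E\bb c_q)_S)$ and $\bb d''_q:=\bb d_q-\bb d_q'$. Then $\bb d_q''$ is supported on $S$, and
\begin{align}\label{eq:drift}
\|\bb d_q'\|\le C\big(\sqrt n\,p_q+\lambda^3\sqrt Np_q^2\big)\,,\qquad\|\bb d_q''\|\le C\|(\bb E\bb c_q)_S\|\,.
\end{align}

\paragraph{Step 3: the atypical directions} Give the queries on the paths weights $w_q\in[0,1]$ with $w_{q'}\le w_q/\theta$ along links. Let $\bb U,\bGa,\bb Z,\bb D',\bb D''$ have columns $w_q\bu_q$, $w_q\bb c_q$, $w_q\bze_q$, $w_q\bb d'_q$, $w_q\bb d''_q$ respectively. The drift columns are set to zero if $p_q>r_0$, which can only happen at the end of a path. Define
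\begin{gather*}
P^2:=\sum_qw_q^2p_q^2\,,\qquad P_0^2:=\sum_{q\text{ first}}p_q^2\,,\qquad\nu:=\sum_qw_q^2\,,\\
A:=P_0+\frac{\|\bb D'\|_F}{\sqrt N}+\sqrt{\frac{\nu\log N}N}\,,\qquad\Delta:=\frac{\|\bb D''\|_F}{\sqrt N}\,.
\end{gather*}
We claim that
\begin{align}\label{eq:claim}
\Delta+\frac{\|\bb E\bGa\|_F}{\sqrt N}+\frac{\|\bb U\|}{\sqrt N}\le C(1+A)\,.
\end{align}
Until $\eta$ is chosen below, the constants do not depend on $\eta$ or $\lambda$.

Let $\bSi$ be the weighted shift with $\Sigma_{qq'}=w_{q'}/w_q$ along the links of the paths, where $0/0=0$. It is nilpotent and $\|\bSi\|\le1/\theta$. By \eqref{eq:split},
\[
\bb U=\rho\bW\bb U\bSi+(\bb Z+\bb D'+\bb D'')\bSi+\bb U^{\rm in}\,,
\]
where $\bb U^{\rm in}$ collects the first column of each path and the discrepancies allowed in links. Write each first query as $\sigma_q\sqrt N\bb e_q+\bb P_{V_q}\bu_q$. The first terms are mutually orthogonal, and the second terms have total squared norm at most $NP_0^2$. Solving the recursion and using W1 and \eqref{eq:mart}, we get $\bb U=\bb U_1+\bb U_2+\bb U_3$ with
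\begin{align}\label{eq:three}
\|\bb U_1\|\le C\sqrt N\,,\qquad\|\bb U_2\|_F\le C\sqrt NA\,,\qquad\bb U_3=\sum_{j\ge0}(\rho\bW)^j\bb D''\bSi^{j+1}\,.
\end{align}
By W1, $\|\bb U_3\|_F\le C\sqrt N\Delta$. Since $\bb D''$ is supported on the rows $S$, W2 gives the stronger bound
\begin{align}\label{eq:sparse}
\|(\bW\bb U_3)_S\|_F\le C\eta\sqrt N\Delta\,.
\end{align}
The coordinates of $\bu_q/\sqrt N$ in the basis $(\bb e_j)$ are those of $\bb c_q$, together with $\sigma_q$ in position $q$. Therefore
\begin{align}\label{eq:Gamma}
\bGa=\bGa_1+\bGa_2\,,\qquad\|\bGa_1\|\le C\,,\qquad\|\bGa_2\|_F\le C(A+\Delta)\,.
\end{align}

Split $\bb E=\bb E_1+\bb E_2$ by singular values, with $\|\bb E_2\|\le\eta\sqrt N$ and $\operatorname{rank}\bb E_1\le C/\eta^2$. Let $\boldsymbol\Pi$ project on the row space of $\bb E_1\bGa$. On the complement of this space,
\[
\|\bb E\bGa(\bb I-\boldsymbol\Pi)\|_F\le\|\bb E_2\|_F\|\bGa_1\|+\|\bb E_2\|\|\bGa_2\|_F\le C\sqrt N(1+A+\eta\Delta)\,.
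\]
On the space itself we use \eqref{eq:cond}, which reads $\bb E\bGa=\bW\bb U-(w_q\sigma_q\bb g_q)_q-\bb G'\bGa$. The middle matrix has norm at most $C\sqrt N$. Any matrix satisfies $\|\bb M\boldsymbol\Pi\|_F\le C\|\bb M\|/\eta$. So \eqref{eq:GS} and \eqref{eq:three}--\eqref{eq:Gamma} give
\[
\|(\bb E\bGa)_S\boldsymbol\Pi\|_F\le C\sqrt N(\eta^{-1}+A+\eta\Delta)\,.
\]
With \eqref{eq:drift} we obtain $\Delta\le C(\eta^{-1}+A)+C\eta\Delta$. We now fix $\eta$ so that $C\eta\le1/2$, and then fix $\lambda$. This gives $\Delta\le C(1+A)$. The other two bounds in \eqref{eq:claim} follow from \eqref{eq:GE}, \eqref{eq:three} and \eqref{eq:Gamma}.

\paragraph{Step 4: contraction} We have $\|\bb a_q\|\le\rho(\sqrt N+2\sqrt n)\pi_q+\|\bb E\bb c_q\|+\|\bb d_q\|$. If $r_0$ and $\beta_0$ are small, \eqref{eq:one} and the choice of $\theta$ imply that, along each link,
\begin{align}\label{eq:contract}
p_{q'}\le\theta^2p_q+\frac{\|\bb E\bb c_q\|+\|\bb d_q\|}{\sqrt N}+\omega_q+C\sqrt{\frac nN}\,.
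\end{align}
Multiply by $w_{q'}\le w_q/\theta$, take the $\ell^2$ norm, and use \eqref{eq:mart} and \eqref{eq:claim}. This gives
\[
P\le P_0+\theta P+C\big(1+A+\sqrt{\nu n/N}\big)\,.
\]
By \eqref{eq:drift}, $A\le P_0+C(\sqrt{\beta_0}+r_0)P+\sqrt{\nu n/N}$. Decreasing $r_0$ and $\beta_0$ if necessary, we conclude that
\begin{align}\label{eq:P}
P^2\le C\big(1+P_0^2+\nu n/N\big)\,.
\end{align}

\emph{Proof of (i).} Let $\mathcal J$ be the set of queries on the paths with $p_q^2>C_1n/N$. Take $w_q=\theta^j$, where $j\ge0$ is the number of links from $q$ to the next element of $\mathcal J$ on its path, and $w_q=0$ if there is none. Then $\nu\le|\mathcal J|/(1-\theta^2)$, and \eqref{eq:P} gives
\[
\sum_{\mathcal J}p_q^2\le C(1+P_0^2)+\frac C{C_1}\sum_{\mathcal J}p_q^2\,.
\]
This proves \eqref{eq:stab} for $C_1$ large.

\emph{Proof of (ii).} Take all weights equal to one. Since $n^3=O(N^2)$, (i) gives
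\begin{align}\label{eq:sums}
\sum_qp_q^2\le CN^{1/3}\,,\qquad\sum_qp_q^4\le C\,.
\end{align}
By \eqref{eq:drift}, $A\le C$. We conclude by \eqref{eq:claim} and \eqref{eq:mart}, enlarging $C_1$ if necessary.

\emph{Proof of (iii).} W.h.p.\ $\bb G\in\mathcal T$, so we may take $\bb E=0$, and also $\max_q\omega_q\le C\sqrt{n/N}$. Then \eqref{eq:drift} and \eqref{eq:contract} give $p_{q+1}\le\theta p_q+C\sqrt{n/N}$ as long as $p_q\le r_0$. The claim follows by induction if $\beta_0$ is small. \qed

\section{Proof of Theorem \ref{thm:cov}}
We first compute the second moments of the overlaps of residuals on two short pieces of trajectory. This plays the role of the off-diagonal estimate in \cite{CTB}.

\begin{lemma}[Pairs of short intervals]\label{lem:pairs}
Explore two time intervals $T_1,T_2$ of length $m$, in this order, and put $M_{st}:=\bz_s^\intercal\bz_t$. Fix $\tau\ge0$. With overwhelming probability, if all defects are at most $r_0$, then
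\begin{align}
\sum_t(M_{tt}-\epsilon N)^2+\sum_{s\ne t}M_{st}^2&=o(N^2m)\,,\label{eq:diag}\\
\sum_{s,s+\tau\in T_1}\ \sum_{t,t+\tau\in T_2}M_{st}M_{s+\tau,t+\tau}&=(\delta_{\tau0}\,\epsilon^2+o(1))\,Nm^2\,.\label{eq:off}
\end{align}
The errors are uniform in the starting states.
\end{lemma}
\begin{proof}
By Theorem \ref{thm:stab}(ii), replacing each $\bz_t$ by $\bze_t$ changes $(M_{st})$ by $O(N)=o(\sqrt Nm)$ in Frobenius norm. So we may take $M_{st}=\bze_s^\intercal\bze_t$. By \eqref{eq:sums}, $\sum_tp_t\le CmN^{-1/6}$.

\emph{Diagonal terms.} By \eqref{eq:var}, the conditional mean of $\|\bze_t\|^2$ is $\epsilon N+O(Np_t)$. By Bernstein's inequality, a deviation of $N^{9/10}$ has conditional probability at most $2e^{-cN^{4/5}}$. By Lemma \ref{lem:count} it occurs at $O(N^{1/5})$ times. Since $\|\bze_t\|^2\le CN$ for all $t$, the first sum in \eqref{eq:diag} is $o(N^2m)$.

\emph{Off-diagonal squares.} Let $\bb B_t=\sum_s\bze_s\bze_s^\intercal$, summed over a deterministic set of times $s<t$. Then $\|\bb B_t\|\le CN$ and $\|\bb B_t\|_F^2\le CN^2m$. These bounds can be checked before query $t$, and we stop the sum below if they fail. The exponential moment form of the Hanson--Wright inequality \cite[Section 6.2]{Vershynin}, applied conditionally at each step, gives
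\[
\Big|\sum_t\Big(\bze_t^\intercal\bb B_t\bze_t-\sum_i(\bb B_t)_{ii}\,\E[\zeta_{ti}^2\mid\text{past}]\Big)\Big|\le N^{9/10}m^2\,,
\]
except with probability $2e^{-cN^{-1/5}m^2}$. Note that $N^{-1/5}m^2\ge N^{17/15}$.

An exponential moment bound gives $\sum_{s,i}\zeta_{si}^2\mathbf 1\{|\zeta_{si}|>\log N\}\le CN$ with overwhelming probability. So the entries $(\bb B_t)_{ii}$ are at most $2m\log^2N$, up to a total excess of $CN$. By \eqref{eq:var}, replacing the conditional variances by $\epsilon$ costs at most
\[
C\sum_t\big(mNp_t\log^2N+N\big)=o(Nm^2)\,.
\]
Hence $\sum_t\bze_t^\intercal\bb B_t\bze_t=\epsilon\sum_t\Tr\bb B_t+o(Nm^2)$. Taking all $s<t$ completes the proof of \eqref{eq:diag}. Taking $s\in T_1$ and $t\in T_2$ proves \eqref{eq:off} for $\tau=0$.

\emph{Positive lags.} Put $\bb B:=\sum_{s,s+\tau\in T_1}\bze_{s+\tau}\bze_s^\intercal$. The left side of \eqref{eq:off} is the sub-Gaussian martingale $\sum_t\bze_{t+\tau}^\intercal\bb B\bze_t$. Its total variance proxy is at most
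\[
C\sum_t\|\bb B\bze_t\|^2\le CN\sum_{s\in T_1,\,t\in T_2}M_{st}^2\le CN^2m^2\,.
\]
It therefore exceeds $N^{9/10}m^2$ in modulus with probability at most $2e^{-cN^{-1/5}m^2}$.
\end{proof}

\paragraph{The residuals are white} Apply Theorem \ref{thm:rec} with $r=r_0$, and with $\alpha+1$ in place of $\alpha$. Cut time into consecutive intervals $T_1,T_2,\dots$ of length $m$. Each lies in one block. So w.h.p.\ every pair of them up to time $T+m$ satisfies the hypothesis of Lemma \ref{lem:pairs} and, by the union bound over starting states, its conclusion.

Let $\bb A_j:=\sum_{t,t+\tau\in T_j}\bz_{t+\tau}\bz_t^\intercal$ for $j\le T/m$. The sum $\sum_j\bb A_j$ misses two kinds of terms of $T\hC^z_\tau$. There are $O(T/m)$ terms that straddle two intervals, each of Frobenius norm $O(N)$. There is also an incomplete last interval, which contributes $O(N\sqrt m)$. Both contributions are $o(T\sqrt N)$.

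By \eqref{eq:diag}, $\|\bb A_j\|_F^2=(\epsilon^2+o(1))N^2m$. For $j<j'$, $\Tr\bb A_j^\intercal\bb A_{j'}$ is the left side of \eqref{eq:off}. Hence
\[
\frac1N\|\hC^z_\tau\|_F^2\to\frac{\epsilon^2}\alpha+\delta_{\tau0}\,\epsilon^2\,.
\]
Since \eqref{eq:diag} also gives $\Tr\hC_0^z/N\to\epsilon$, we obtain \eqref{eq:white}.

\paragraph{From residuals to activities} Let $\bb X:=(\bx_0,\dots,\bx_{T-1})$ and $\bb Y:=(\bx_0,\bz_0,\dots,\bz_{T-2})$. Let $\bSi$ now be the unweighted shift of columns to the right. By \eqref{eq:res}, $\bb X=\sum_j(\rho\bW)^j\bb Y\bSi^j$. Therefore
\begin{align}\label{eq:series}
\hC_\tau-\bb C_\tau^\circ=\sum_{j,l\ge0}(\rho\bW)^j\Big[\frac1T\bb Y\bSi^j(\bSi^\intercal)^{\tau+l}\bb Y^\intercal-\delta_{j,\tau+l}\,\epsilon\bb I\Big](\rho\bW^\intercal)^l\,.
\end{align}
For fixed $j,l$, the first matrix in the bracket is $\hC^z_{|j-\tau-l|}$ or its transpose, up to boundary terms of Frobenius norm $O(1)$. By \eqref{eq:white}, the bracket has Frobenius norm $(\epsilon/\sqrt\alpha+o(1))\sqrt N$. Uniformly in $j,l$, this norm is at most $\|\bb Y\bb Y^\intercal\|_F/T+\sqrt N=O(\sqrt N)$. By W1, $\|(\rho\bW)^j\|\le C\theta^j$. Dominated convergence in \eqref{eq:series} proves \eqref{eq:main}. \qed

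\begin{proof}[Proof of Corollary \ref{cor}]
The matrix $\bW$ converges in $*$-distribution to a circular element \cite{MingoSpeicher}. By W1, the series defining $\bb C_0^\circ$ converges in norm, uniformly in $N$. Thus (a) follows from \eqref{eq:main} and the Hoffman--Wielandt inequality.

For (b), a count of non-crossing pairings shows that $\mathsf c^j\mathsf c^{*j}\mathsf c^l\mathsf c^{*l}$ has trace $1+\min(j,l)$. So
\[
\frac1N\|\bb C_0^\circ\|_F^2\to\epsilon^2\sum_{j,l\ge0}\rho^{2(j+l)}\big(1+\min(j,l)\big)=\frac1{1-\rho^4}\,.
\]
Combine this with \eqref{eq:main} and with $\Tr\hC_0/N\to1$, which follows from Theorem \ref{thm:rec}.

For (c), $\tilde{\bb C}$ is the projection of $\hC_0$ on the convex set $\{\bb M\succeq\epsilon\bb I\}$, which contains $\bb C^\circ_0$. Hence $\|\tilde{\bb C}-\bb C_0^\circ\|_F\le\|\hC_0-\bb C_0^\circ\|_F$. By \eqref{eq:main}, $\|\hC_1-\rho\bW\tilde{\bb C}\|_F^2\le CN/\alpha$. Finally $\|\tilde{\bb C}^{-1}\|\le1/\epsilon$.
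\end{proof}

\appendix
\section{Proof of Lemma \ref{lem:W}}
Bai and Yin \cite{BY} proved that, for each fixed $j$, $\|\bW^j\|\le j+1+o(1)$ w.h.p. Apply this to $j=1$ and to a fixed $j$ with $j+2\le\theta^{-j}$. Submultiplicativity gives W1.

For W2 it suffices, by W1, to show for fixed $j\ge1$ and $\eta'>0$ that $\|(\bW^j)_{SS}\|\le\eta'$ for all $|S|\le sN$, if $s$ is small. Fix unit vectors $\bb v,\bb v'$. By invariance under orthogonal conjugation,
\[
\E(\bb v'^\intercal\bW^j\bb v)^2\le CN^{-2}\,\E\big[(\Tr\bW^j)^2+\|\bW^j\|_F^2\big]\to0\,.
\]
The map $\bW\mapsto\bb v'^\intercal\bW^j\bb v$ is $j3^{j-1}$-Lipschitz on $\{\|\bW\|\le3\}$. We apply Gaussian concentration to a Lipschitz extension. On this set, the map exceeds $\eta'/2$ in modulus with probability at most $2e^{-cN}$, where $c$ depends only on $j$ and $\eta'$. The $1/4$-nets of the unit spheres of all supports of size $sN$ contain at most $(C/s)^{sN}$ points in total. A union bound over pairs concludes, for $s$ small.

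For W3, fix $\bde$. Each entry of $\bW\bde$ satisfies the bound independently, with probability $\PP(|Z|\ge1/2)>0.6$. So W3 fails for $\bde$ with probability at most $e^{-cN}$. There are at most $(C/s_0)^{s_0N}$ vectors $\bde$, and we take $s_0$ small. \qed

\section{Proofs of Lemmas \ref{lem:one} and \ref{lem:count}}
The functions $\E\varphi(y+\sigma Z)$, $\E\varphi(y+\sigma Z)^2$ and $\E Z\varphi(y+\sigma Z)$ have bounded derivatives of every order on $\{y\in\R,\ 1/2\le\sigma^2\le2\}$, because derivatives can be put on the Gaussian density. If $p_q\le1/4$, then $\sigma_q^2$ is in this range and $|\sigma_q^2-1|\le p_q-\pi_q+\pi_q^2$.

The first function is odd in $y$, with slope $\rho$ at $(y,\sigma)=(0,1)$. This gives the bound on $f_q(y):=\E\varphi(y+\sigma_qZ)-\rho y$. The second is even in $y$, so it equals $F(\sigma^2)+O(y^2)$. This gives \eqref{eq:one} with
\[
\omega_q:=\frac{\|\bb P_{U_q}(\varphi(\bW\bu_q)-\bb a_q)\|}{\sqrt N}+\frac{\big|\,\|\varphi(\bW\bu_q)\|^2-\E[\|\varphi(\bW\bu_q)\|^2\mid\text{past}]\,\big|}N\,.
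\]
The tail bound follows from Hoeffding's inequality and a $1/2$-net of the unit sphere of $U_q$, which has at most $5^n$ points. Finally, the variance of $\varphi(y+\sigma Z)-\rho\sigma Z$ is bounded, Lipschitz, and equal to $\epsilon$ at $(0,1)$. This is \eqref{eq:var}.

For Lemma \ref{lem:count}, let $X$ count the events that have occurred and let $X'$ be the sum of their conditional probabilities. For $\kappa\ge1$, the process $\kappa^Xe^{-(\kappa-1)X'}$ is a supermartingale. Apply Markov's inequality with $\kappa=j/a$. For the last claim, if $a=\eta_NN$ with $\eta_N\to0$, take $j=N/\sqrt{\log(1/\eta_N)}$. \qed

\section{Proof of Lemma \ref{lem:two}}
Given the past, the pairs $((\bW\bu)_i,(\bW\bu')_i)$ are independent and Gaussian. On $\cW$, their means have root mean square $O(r_2)$. Their covariance is within $O(r_2)$ of that of two standard Gaussians with correlation $R(\bu,\bu')$. The expectations of the squares and of the product of the two activations are uniformly continuous in these parameters. Hoeffding's inequality then gives \eqref{eq:macro}, except with probability $e^{-cN}$.

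For \eqref{eq:micro}, take $s_1\le s_0$ and put $\bde:=\bu-\bu'$ and $H:=H(\bu,\bu')$, so that $\|\bde\|^2\ge cH$. Let
\[
\bu_\perp:=\bu-\bb P_{V_q}\bu\,,\qquad a:=\frac{\bde^\intercal\bu_\perp}{\|\bu_\perp\|^2}\,,\qquad\tilde\bde:=\bde-a\bu\,.
\]
Since $|\bde^\intercal\bu|\le C\sqrt H\|\bde\|$, we have $|a|\sqrt N\le C(\sqrt{s_1}+r_2)\|\bde\|$. Since $\tilde\bde$ is orthogonal to $\bu_\perp$, the vectors $\bW\tilde\bde$ and $\bW\bu$ are independent given the past. We condition on $\bW\tilde\bde$ as well.

On $\cW$ we have $\|\bW\tilde\bde-\bW\bde\|\le C(\sqrt{s_1}+r_2)\|\bde\|$. So, by W3 and for $s_1,r_2$ small, at least $N/3$ indices $i$ have two properties: $|(\bW\tilde\bde)_i|\ge\|\bde\|/(4\sqrt N)$, and the conditional mean of $(\bW\bu)_i$ lies in $[-1,1]$. Both properties are determined by what we have conditioned on.

Now $\bW\bu'=(1-a)\bW\bu-\bW\tilde\bde$. So the two fields at $i$ have opposite signs whenever $(\bW\bu)_i$ lies between $0$ and $(\bW\tilde\bde)_i/(1-a)$. In that case the activations differ, by A1. For the above indices this happens independently, with probability at least $c\sqrt{H/N}$, where $c$ depends only on $\varphi$.

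By the Chernoff bound, the new Hamming distance is at least $c\sqrt{HN}$, except with probability $e^{-c\sqrt{HN}}$. For $s_1$ small and $N$ large, $c\sqrt{HN}\ge2H+N^{1/4}$. \qed

\end{document}
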